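\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\jet}{jet}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bh}{\mathbf h}
\newcommand{\bp}{\mathbf p}
\newcommand{\by}{\mathbf y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}

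\title{\Large Rank-$r$ Hankel Approximation of Large Complex Matrices in the Frobenius Norm: No Exact Semidefinite Formulation for $r\ge 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{Abstract.}
Knirsch, Petz and Plonka reduced optimal rank-1 Hankel approximation to the maximization of a function of one variable and asked for an extension to higher rank. We prove a limitation for such extensions. If $2\le r<\min\{M,N\}$ and $M+N\ge 2r+50$, then the approximation of complex $M\times N$ matrices by Hankel matrices of rank at most $r$ in the Frobenius norm has no exact formulation as a semidefinite program with affine dependence on the data, whatever its size. For square matrices this covers all ranks $2\le r\le N-25$. In particular, every fixed semidefinite relaxation has a gap on an open set of inputs. The same holds for least squares fitting of $r\ge2$ complex exponentials, with unrestricted nodes, to at least $2r+49$ equidistant samples. The proof constructs inputs for which the error function, near a global minimizer, is asymptotically a rescaled positive polynomial that is not a sum of squares.
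\end{abstract}

\section{Introduction}

Fitting a short exponential sum to data, or a linear system of small order to an impulse response, amounts to finding the nearest Hankel matrix of low rank. Knirsch, Petz and Plonka \cite{KPP} solved the rank-1 problem by reducing it to the maximization of an explicit function of one variable. In their outlook they ask what can be done for rank $r>1$. The usual way to obtain certified global solutions of such problems is a reformulation as a semidefinite program (SDP). We show that for complex matrices of sufficient size this is impossible from rank $2$ on.

\paragraph{Notation.}
For $\bh=(h_0,\dots,h_n)^T\in\CC^{n+1}$ and $0\le p\le n$ let $\mathbf H_p(\bh)\coloneqq(h_{j+k})_{j,k=0}^{p,\,n-p}$. For $r\le p\le n-r$ the set
\[
\cH_{r,n}\coloneqq\{\bh\in\CC^{n+1}:\ \rank\mathbf H_p(\bh)\le r\}
\]
does not depend on $p$. It is the closure of the set of exponential sums $h_\ell=\sum_{j=1}^r c_jz_j^\ell$ with $c_j,z_j\in\CC$, and it is an irreducible variety of complex dimension $2r$, see \cite[Lectures 9 and 11]{Harris}. For an integer $L\ge1$ we put
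\begin{equation}\label{weights}
\langle\bh,\ba\rangle\coloneqq\sum_{\ell=0}^n\omega_\ell\,h_\ell\overline{a_\ell},\qquad
\|\bh\|^2\coloneqq\langle \bh,\bh\rangle,\qquad
\omega_\ell\coloneqq\min\{\ell+1,\,L,\,n+1-\ell\}.
\end{equation}
For $n=M+N-2$ and $L=\min\{M,N\}$ this is the Frobenius norm of the $M\times N$ Hankel matrix generated by $\bh$. For $L=1$ it is the Euclidean norm.

A \emph{spectrahedral shadow} is a linear image of a set $\{\zeta:\mathcal L(\zeta)\succeq0\}$, where $\mathcal L$ is an affine map from a finite-dimensional real space into the real symmetric matrices of some size. Complex vector spaces are regarded as real ones, and analytic means real analytic.

The \emph{quasi-degree} of a monomial $u^iv^j$ is $3i+2j$. We write $\mathrm{h.o.t.}$ for an analytic function whose Taylor series contains only monomials of quasi-degree at least $13$. Such a function is $O((u^4+v^6)^{13/12})$ near the origin, uniformly in families that are bounded in $C^7$. By $\jet f$ we denote the vector of Taylor coefficients of $f$ at $0$ that belong to the monomials of quasi-degree at most $12$ other than $1$ and $u^4$. All these monomials satisfy $i\le3$ and $1\le i+j\le6$.

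\paragraph{Statement of the problem.}
For given $\ba\in\CC^{n+1}$ we consider
\begin{equation}\label{problem}
\min_{\bh\in\cH_{r,n}}\|\ba-\bh\|^2=\|\ba\|^2-\gamma_r(\ba),\qquad
\gamma_r(\ba)\coloneqq\max_{\bh\in\cH_{r,n}}\big(2\re\langle\bh,\ba\rangle-\|\bh\|^2\big).
\end{equation}
The Frobenius norm problem for an arbitrary matrix reduces to \eqref{problem} by orthogonal projection onto the Hankel matrices. The function $\gamma_r$ is convex. We say that \eqref{problem} has an \emph{exact semidefinite formulation} if the epigraph of $\gamma_r$ is a spectrahedral shadow. This means that $\gamma_r(\ba)$ is the minimum of one fixed SDP whose objective and constraints are jointly affine in $\ba$ and in any number of auxiliary variables. Programs in which $\ba$ enters only through the objective are covered by duality, see Corollary~\ref{cor}.

Several neighbouring problems have such formulations. Without the Hankel constraint, the analogue of $\gamma_r$ is the sum of the $r$ largest squared singular values, whose epigraph is a spectrahedral shadow for every $r$. For real rank-1 Hankel approximation of a real matrix $(a_{j,k})_{j,k=0}^{N-1}$, the analogue is, by \cite[Section~3]{KPP}, the smallest $\sigma^2$ such that both polynomials
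\[
\sigma\sum_{k=0}^{N-1}x^{2k}\ \pm\ \sum_{j,k=0}^{N-1}a_{j,k}x^{j+k}
\]
are nonnegative on $\RR$. This is a semidefinite condition.

\paragraph{Main results.}
Theorem~\ref{main} states that \eqref{problem} has no exact semidefinite formulation if
\begin{equation}\label{range}
r\ge2,\qquad n\ge 2r+48,\qquad L\ge1 .
\end{equation}
For complex $M\times N$ matrices and the Frobenius norm this is the range $2\le r<\min\{M,N\}$, $M+N\ge2r+50$. The size condition differs only by an additive constant from the condition $M+N\ge 2r+2$, without which the rank constraint is void. The result needs no complexity assumption and applies to each single size, for example to rank $2$ and $27\times27$ matrices.

Corollary~\ref{cor} gives three consequences in the range \eqref{range}. Every fixed semidefinite relaxation is inexact on an open set of inputs. No semidefinitely representable penalty returns an optimal approximation for all inputs. The convex hull of the normalized Hankel matrices of rank at most $r$ is not a spectrahedral shadow.

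\paragraph{Related approaches.}
Convex methods for \eqref{problem} use the nuclear norm \cite{FPST}, convex envelopes of the unstructured problem \cite{AC,GRG}, or lifted relaxations \cite{Cif,Las}. Some of them are known to be exact under conditions on the input, such as small noise \cite{Cif}. Exact SDPs are known for gauges generated by single exponentials whose nodes lie on a circle or a line \cite{BTR,CV}. Other global methods are algebraic \cite{OSS} or, for rank one, search a grid \cite{OPSB}. We are not aware of an earlier result that excludes all semidefinite formulations of \eqref{problem}.

The first convex semialgebraic sets that are not spectrahedral shadows were found by Scheiderer \cite{Sch}. We follow his strategy, in the elementary form given by Fawzi \cite{Faw}. A semidefinite formulation yields sums of squares from a fixed space of functions, see also \cite{GPT}, and this is contradicted by rescaling, at a generic point, a nonnegative polynomial that is not a sum of squares. The examples in \cite{Sch,Faw} are built on spaces of polynomials in which the required rescaled translates are directly available. In \eqref{problem} we only have the affine functions and the single quadratic function $\|\bh\|^2$. Our contribution is to produce the required degeneracy from these functions, at \emph{global} minimizers and around all points of an open subset of $\cH_{r,n}$.

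\paragraph{Organization of this paper.}
Section~\ref{sec:sos} contains the facts on sums of squares. In Section~\ref{sec:corner} we relate rank $r$ to rank $2$ and solve one rank-2 problem explicitly. In Section~\ref{sec:deg} we perturb this problem to obtain a global minimum of type $u^4+v^6$. Section~\ref{sec:main} proves the main theorem.

\section{Semidefinite Formulations and Sums of Squares}\label{sec:sos}

Let $\mathcal K\ne\emptyset$ be the image of $\mathcal S=\{\zeta:\mathcal L(\zeta)\succeq0\}$ under a linear map $\mathrm{pr}$. We restrict $\mathcal L$ to the affine hull of $\mathcal S$, remove the common kernel of its values and append a diagonal entry $1$. Then $\mathcal L$ is positive definite somewhere. By semidefinite duality, an affine function $f$ is nonnegative on $\mathcal K$ if and only if
\begin{equation}\label{duality}
f\circ\mathrm{pr}=\trace(\mathbf Z\,\mathcal L(\cdot))\quad\text{on the affine hull of $\mathcal S$, for some }\mathbf Z\succeq0 .
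\end{equation}
In particular, these affine functions form a spectrahedral shadow.

The next two lemmas are variants of arguments in \cite{Sch,Faw}. The use of matrix square roots is attributed in \cite{Sch} to Hanselka.

\begin{lemma}\label{lem:sos}
Assume that \eqref{problem} has an exact semidefinite formulation. Then there is a finite-dimensional space $\mathcal V$ of real semialgebraic functions on $\cH_{r,n}$ with the following property. If $\ba\in\CC^{n+1}$, $s\in\RR$, and $\bh\mapsto\|\bh\|^2-2\re\langle\bh,\ba\rangle+s$ is nonnegative on $\cH_{r,n}$, then this function is a sum of squares of elements of $\mathcal V$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the epigraph of $\gamma_r$. It consists exactly of the pairs $(\ba,s)$ in the statement. For fixed $\bh\in\cH_{r,n}$, the given expression is an affine function of $(\ba,s)$ that is nonnegative on $\mathcal K$. We choose a corresponding matrix $\mathbf Z(\bh)$ in \eqref{duality} semialgebraically in $\bh$. If $(\ba,s)=\mathrm{pr}(\zeta)$ with $\zeta\in\mathcal S$, then
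\[
\|\bh\|^2-2\re\langle\bh,\ba\rangle+s=\big\|\mathbf Z(\bh)^{1/2}\mathcal L(\zeta)^{1/2}\big\|_F^2 .
\]
Hence we can take for $\mathcal V$ the span of the entries of $\mathbf Z(\bh)^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $f_1,\dots,f_D$ be analytic functions of $(\eps,u,v)$ near $0\in\RR^3$. For each small $\eps>0$ let $S_\eps$ be a sum of squares of real linear combinations of the functions $f_i(\eps,\cdot,\cdot)$. If $\eps^{-12}S_\eps(\eps^3u,\eps^2v)$ converges pointwise on $\RR^2$ as $\eps\to0$, then the limit is a sum of squares of polynomials.
\end{lemma}

\begin{proof}
For $\bp=(u,v)$ put $\tilde f_i(\eps,\bp)\coloneqq f_i(\eps,\eps^3u,\eps^2v)$. This is a power series in $\eps$ whose coefficients are polynomials in $\bp$. We may assume that not all $\tilde f_i$ vanish. Let $k$ be maximal such that, after renumbering the functions, $\Delta\coloneqq\det(\tilde f_i(\eps,\bp_j))_{i,j=1}^k$ is a nonzero series for some points $\bp_1,\dots,\bp_k$. Choose these points so that $\Delta$ has the least possible order in $\eps$.

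Let $\ell_j(\eps,\bp)$ be the determinant with $\bp_j$ replaced by $\bp$, divided by $\Delta$. By the choice of the points, $\ell_j(\eps,\bp)$ converges as $\eps\to0$, and the limit $\ell_j(\bp)$ is a polynomial. All minors of size $k+1$ vanish, so Cramer's rule gives
\[
\tilde f_i(\eps,\bp)=\sum_{j=1}^k\tilde f_i(\eps,\bp_j)\,\ell_j(\eps,\bp),\qquad i=1,\dots,D,
\]
for each $\bp$ and all sufficiently small $\eps>0$. Consequently
\[
\eps^{-12}S_\eps(\eps^3u,\eps^2v)=\sum_{i,j=1}^kG_{ij}(\eps)\,\ell_i(\eps,\bp)\,\ell_j(\eps,\bp),
\]
where $(G_{ij}(\eps))\succeq0$ and $G_{jj}(\eps)$ is the value of the left-hand side at $\bp_j$. These matrices are therefore bounded. Passing to a convergent subsequence proves the assertion.
\end{proof}

The polynomial to be rescaled is obtained by Hilbert's method \cite{Hil}.

\begin{lemma}\label{lem:q}
There are $c_0>0$ and a real polynomial $q=u^4+v^6+(\text{terms of quasi-degree}<12)$ such that $q\ge c_0(1+u^4+v^6)$ on $\RR^2$, and $q+\vartheta u^4$ is not a sum of squares of polynomials for $|\vartheta|<c_0$.
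\end{lemma}

\begin{proof}
Let
\[
q\coloneqq(u^2-1)^2+(v^3-v)^2+\sigma\big(1+50(1+u)(1-v^2)\big).
\]
The two squares vanish simultaneously at the six points with $u=\pm1$ and $v\in\{0,\pm1\}$. The last term equals $101\sigma$ at $(1,0)$ and $\sigma$ at the other five, and it has quasi-degree $7$. Thus for small $\sigma>0$ the lower bound holds with some $c_0\in(0,\sigma)$.

Assume that $q+\vartheta u^4=\sum_i f_i^2$. Then each $f_i$ has quasi-degree at most $6$ and lies in the span of $1,v,v^2,v^3,u,uv,u^2$. For $\mathbf f=(f_i)_i$ the difference $\mathbf f(1,v)-\mathbf f(-1,v)$ is therefore affine in $v$, so that
\[
2\mathbf f(1,0)=2\mathbf f(-1,0)+\mathbf f(1,1)-\mathbf f(-1,1)+\mathbf f(1,-1)-\mathbf f(-1,-1).
\]
The triangle inequality yields $2\sqrt{101\sigma+\vartheta}\le6\sqrt{\sigma+\vartheta}$, which is false for $|\vartheta|<\sigma$.
\end{proof}

\section{Hankel Matrices Concentrated in Two Corners}\label{sec:corner}

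From now on we assume \eqref{range} and put
\[
k_1\coloneqq\lceil (r-2)/2\rceil,\qquad k_2\coloneqq\lfloor (r-2)/2\rfloor,\qquad m\coloneqq n-2(r-2)\ge52 .
\]
The \emph{middle part} of $\by\in\CC^{n+1}$ is the vector $(y_{\ell+2k_1})_{\ell=0}^m$. The other $2r-4$ entries are called \emph{outer entries}. Middle parts carry the weights
\[
w_\ell\coloneqq\omega_{\ell+2k_1}=\min\{\ell+2k_1+1,\ L,\ m-\ell+2k_2+1\}.
\]
Up to an additive constant, the squared distance of $\bh\in\CC^{m+1}$ from an input has the form
\begin{equation}\label{E}
E_\alpha(\bh)\coloneqq\sum_{\ell=0}^mw_\ell|h_\ell|^2-2\re\sum_{\ell=0}^m\alpha_\ell h_\ell,\qquad\alpha\in\CC^{m+1}.
\end{equation}
We first minimize one such function on $\cH_{2,m}$. Then we show that this rank-2 problem is a limit of rank-$r$ problems.

\subsection{An Explicit Optimal Rank-2 Approximation}

Let $\Pi_1(s)\coloneqq\sum_{\ell} w_\ell s^\ell$ and $\Pi_2(s)\coloneqq\sum_\ell w_{m-\ell}s^\ell$, and write $\sqrt{\Pi_j(s)}=\sum_{i\ge0}d_{j,i}s^i$.

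\begin{lemma}\label{lem:d}
We have $0<d_{j,i}\le d_{j,0}$ for $j=1,2$ and $0\le i\le6$. Moreover, $w_\ell\ge d_{1,0}d_{2,0}$ for $7\le\ell\le m-7$.
\end{lemma}

\begin{proof}
Let $b\coloneqq\min\{2k_j+1,L\}$. Up to order $6$, the polynomial $\Pi_j$ agrees with
\[
\sum_{\ell\ge0}\min\{\ell+b,L\}s^\ell=\frac{b\,(1-Q(s))}{(1-s)^2},\qquad Q(s)\coloneqq\frac{(b-1)s+s^{L-b+1}}{b}.
\]
The coefficients of $Q$ are nonnegative, with $Q(0)=0$ and $Q(1)=1$. By the binomial series, $\sqrt{1-Q(s)}=1-\sum_{i\ge1}e_is^i$, where $e_i\ge0$, $\sum_i e_i=1$, and infinitely many $e_i$ are positive. Hence $d_{j,i}=\sqrt b\,(1-e_1-\dots-e_i)\in(0,\sqrt b\,]$ for $i\le6$. For $7\le\ell\le m-7$ we have $w_\ell\ge\min\{2k_2+8,L\}\ge w_0\ge w_m$, while $d_{1,0}d_{2,0}=\sqrt{w_0w_m}$.
\end{proof}

We define $\alpha^0,\bh^0\in\CC^{m+1}$ by
\[
\alpha^0_{2i}\coloneqq d_{1,i},\quad\alpha^0_{m-2i}\coloneqq-\ii\,d_{2,i}\quad(0\le i\le3),\qquad
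h^0_0\coloneqq\frac1{d_{1,0}},\quad h^0_m\coloneqq\frac{\ii}{d_{2,0}},
\]
where $\ii$ is the imaginary unit and all other entries are zero.

\begin{lemma}\label{lem:base}
The vector $\bh^0$ is the unique minimizer of $E_{\alpha^0}$ on $\cH_{2,m}$.
\end{lemma}

\begin{proof}
1.\ Clearly $\bh^0\in\cH_{2,m}$ and $E_{\alpha^0}(\bh^0)=-2$. Let $\bh\in\cH_{2,m}$ and $10\le p\le m-10$. We keep the first four and the last four rows and columns of $\mathbf H_p(\bh)$. For $0\le i\le3$ we multiply row $i$ and column $i$ by $\sqrt{d_{1,i}}$, and row $p-i$ and column $m-p-i$ by $\sqrt{d_{2,i}}$. The resulting $8\times8$ matrix $\mathbf S_p$ has rank at most $2$. With $\mathbf D\coloneqq\diag(1,1,1,1,-\ii,-\ii,-\ii,-\ii)$ we have $\trace(\mathbf D\mathbf S_p)=\sum_\ell\alpha^0_\ell h_\ell$. Thus
\begin{equation}\label{EY}
\|\mathbf S_p\|_F^2-2\re\sum_\ell\alpha^0_\ell h_\ell=\|\mathbf D\mathbf S_p-\mathbf I_8\|_F^2-8\ge-2,
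\end{equation}
with equality only if $\mathbf D\mathbf S_p$ is an orthogonal projection of rank $2$.

2.\ The mean of $\|\mathbf S_p\|_F^2$ over the $m-19\ge33$ values of $p$ has the form $\sum_\ell w'_\ell|h_\ell|^2$. The two diagonal $4\times4$ blocks involve only the indices $\ell\le6$ and $\ell\ge m-6$. The other two blocks involve only the indices $7\le\ell\le m-7$.

Since $w_\ell=\sum_{i=0}^\ell d_{1,i}d_{1,\ell-i}$, Lemma~\ref{lem:d} gives $w'_\ell=w_\ell$ for $\ell\le3$ and $w'_\ell<w_\ell$ for $4\le\ell\le6$. The same holds at the other end. Each of the $32$ positions in the off-diagonal blocks contains a given $h_\ell$ for at most one $p$. Therefore $w'_\ell\le\frac{32}{33}d_{1,0}d_{2,0}<w_\ell$ for $7\le\ell\le m-7$.

3.\ Averaging \eqref{EY} now gives $E_{\alpha^0}(\bh)\ge-2$. In case of equality, $h_\ell=0$ for $4\le\ell\le m-4$, and each $\mathbf D\mathbf S_p$ is an orthogonal projection of rank $2$. If a diagonal entry of such a matrix vanishes, then so does its row. Thus $h_4=0$ implies $h_2=h_3=0$, and $h_2=0$ implies $h_1=0$. Likewise $h_{m-3}=h_{m-2}=h_{m-1}=0$. The two remaining diagonal entries equal $1$, which means $\bh=\bh^0$.
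\end{proof}

\subsection{From Rank $r$ to Rank $2$}

Let $\bb\in\CC^{n+1}$ have the entry $1$ at position $k_1-1$ if $k_1>0$ and at position $n-k_2+1$ if $k_2>0$, and zeros elsewhere. For real $t\ne0$ let $\cY_t\coloneqq\cH_{r,n}-\bb/t$. Let $\cY_0$ be the set of all vectors whose middle part lies in $\cH_{2,m}$. Finally, let $\by^0$ have the middle part $\bh^0$ and vanishing outer entries. We call the outer entries and the entries $0,1,m-1,m$ of the middle part the $2r$ \emph{free entries}.

\begin{lemma}\label{lem:deform}
(1) Each $\cY_t$ contains $\mathbf 0$. If $\by_\nu\in\cY_{t_\nu}$, $t_\nu\to0$ and $\by_\nu\to\by$, then $\by\in\cY_0$.

(2) There is a polydisc around $\by^0$ in which $\cY_t$ is, for all small $|t|$, the graph of a holomorphic function of the free entries. This function depends analytically on $t$.
\end{lemma}

\begin{proof}
1.\ The matrix $\mathbf H_r(\bb)$ has counteridentity blocks of sizes $k_1$ and $k_2$ in its upper left and lower right corners and vanishes otherwise. Hence $\mathbf 0\in\cY_t$. We move the rows and columns of these blocks to the front. Then $\mathbf H_r(\bb)$ has an invertible leading block $\mathbf J$ of size $r-2$, and we partition $\mathbf H_r(\by)$ accordingly into blocks $\mathbf Y_{ij}$. Here $\mathbf Y_{22}$ is the $3\times(m-1)$ Hankel matrix of the middle part. If $t\by$ is small, then $\by\in\cY_t$ if and only if the Schur complement
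\[
\mathbf S(\by,t)\coloneqq\mathbf Y_{22}-t\,\mathbf Y_{21}(\mathbf J+t\mathbf Y_{11})^{-1}\mathbf Y_{12}
\]
has rank at most $2$. This also holds for $t=0$, and (1) follows.

2.\ For $1\le j\le m-3$ consider the minor of $\mathbf S(\by,t)$ with columns $0,j,m-2$. At $(\by^0,0)$ its differential in $\by$ is $h_0^0h_m^0$ times the differential of entry $j+1$ of the middle part. By the implicit function theorem, the common zeros of these minors form a connected graph as in (2). It contains the part of $\cY_t$ in the polydisc. Since $\cY_t$ has pure dimension $2r$, this part is either empty or the whole graph.

It remains to find a point of $\cY_t$ near $\by^0$ for small $t\neq0$. If $k_1>0$, take the first $n+1$ coefficients of the series
\[
\frac{t^{-1}s^{k_1-1}}{1-t\,h_0^0\,s^{k_1+1}}=t^{-1}s^{k_1-1}+h^0_0s^{2k_1}+O(t).
\]
If $k_1=0$, take $(h^0_0,0,\dots,0)^T$. This vector satisfies a linear recurrence of order $k_1+1$ and thus lies in $\cH_{k_1+1,n}$. We add the reversal of the analogous vector built from $k_2$ and $h^0_m$. The sum lies in $\cH_{r,n}$ and equals $\bb/t+\by^0+O(t)$.
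\end{proof}

\section{A Degenerate Optimal Rank-2 Approximation}\label{sec:deg}

By Lemma~\ref{lem:deform}(2) for $t=0$ and the inverse function theorem,
\begin{equation}\label{chart}
h_\ell=c_1z_1^\ell+\ii\,c_2z_2^{m-\ell},\qquad z_j=x_j+\ii\xi_j,
\end{equation}
is a chart of $\cH_{2,m}$ around $\bh^0$, where $\bh^0$ corresponds to $z_j=0$, $c_j=1/d_{j,0}$. We collect six of the eight real coordinates in $\tau\coloneqq(c_1,c_2,\xi_1,\xi_2)$. With
\[
f_1(z)\coloneqq\sum_\ell\alpha_\ell z^\ell,\qquad f_2(z)\coloneqq\ii\sum_\ell\alpha_{m-\ell}z^\ell,\qquad K(x_1,x_2)\coloneqq\sum_\ell w_\ell\,x_1^\ell x_2^{m-\ell}
\]
the function \eqref{E} splits as
\begin{equation}\label{split}
\begin{split}
E_\alpha&=F_1+F_2+2\im\big(c_1\overline{c_2}\,K(z_1,\overline{z_2})\big),\\
F_j&\coloneqq|c_j|^2\,\Pi_j(|z_j|^2)-2\re\big(c_jf_j(z_j)\big).
\end{split}
\end{equation}
We call the term containing $K$ the \emph{coupling}. It vanishes to order $m$ at $z_1=z_2=0$.

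The function $F_j$ is minimized in $c_j$ by $c_j=\overline{f_j(z_j)}/\Pi_j(|z_j|^2)$, with value $-|f_j(z_j)|^2/\Pi_j(|z_j|^2)$. For $\alpha=\alpha^0$ we have $f_j=P_j^0+O(z^{m-6})$ with $P^0_j(z)\coloneqq\sum_{i=0}^3d_{j,i}z^{2i}$, and this value is
\[
-1+4\,\frac{d_{j,1}}{d_{j,0}}\,\xi_j^2+O(|z_j|^4).
\]
Thus the Hessian in $\tau$ is positive definite at $\bh^0$. We restrict $\tau$ to a small ball, $(x_1,x_2)$ to a square $|x_j|<\rho$, and $\alpha$ to a neighbourhood of $\alpha^0$, such that $E_\alpha$ and $F_1+F_2$ are uniformly strongly convex in $\tau$ with minimizers inside the ball. We also require that the vectors \eqref{chart}, extended by zero outer entries, stay in the polydisc of Lemma~\ref{lem:deform}. Let
\[
\Psi_\alpha(x_1,x_2)\coloneqq\min_\tau E_\alpha,\qquad\psi_j(x_j)\coloneqq\min_{c_j,\xi_j}F_j,
\]
and let $\tau_\alpha(x_1,x_2)$ be the minimizer of $E_\alpha$. The minima and minimizers are analytic in $(\alpha,x_1,x_2)$. Since $\Pi_j(x^2)^{1/2}=P_j^0(x)+d_{j,4}x^8+O(x^{10})$, we find
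\begin{equation}\label{flat}
\psi_j(x)=-1+2\,\frac{d_{j,4}}{d_{j,0}}\,x^8+O(x^{10})\qquad\text{for }\alpha=\alpha^0 .
\end{equation}
Each node can therefore move along the real axis at almost no cost. We will perturb $\alpha^0$ so that the coupling, although very small, determines the type of the minimum.

\subsection{The Model Function}

We use the parameter $\pi=(\beta_j,\mu_j,\theta_j,\eta_j,g_j)_{j=1,2}$. Here $\beta_j,\mu_j,\theta_j$ are real numbers, and $\eta_j$ and $g_j$ are real polynomials of degree at most $5$ and $6$, respectively. Put $\lambda\coloneqq2\mu_1\mu_2/(d_{1,0}d_{2,0})$ and
\begin{equation}\label{T}
T_\pi(X_1,X_2)\coloneqq g_1(X_1)+g_2(X_2)+\lambda\big[(\theta_1-\theta_2)K+\eta_1(X_1)\,\partial_1K-\eta_2(X_2)\,\partial_2K\big],
\end{equation}
where $K$ and its derivatives are evaluated at $(\beta_1+X_1,\beta_2+X_2)$. For functions of $X_1,X_2$, quasi-degrees and jets refer to the variables $U\coloneqq X_1+X_2$ and $V\coloneqq X_1-X_2$.

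\begin{lemma}\label{lem:model}
There is a parameter $\pi^*$ with $\beta_j=\mu_j=1$ such that
\[
T_{\pi^*}=\mathrm{const}+\kappa\,U^4+V^6+\mathrm{h.o.t.}\qquad\text{with }\kappa>0,
\]
and such that the map
\[
J_0(\pi)\coloneqq\Big(\big(\beta_j,\ \mu_j/d_{j,0},\ \theta_j,\ \eta_j(0)\big)_{j=1,2},\ \jet T_\pi\Big)
\]
is a submersion at $\pi^*$.
\end{lemma}

\begin{proof}
1.\ We fix $\beta_j=\mu_j=1$, $\theta_1=1$, $\theta_2=0$ and $\eta_j(0)=0$. Then $T_\pi$ is affine in the remaining parameters. Let $G\coloneqq\partial_1\partial_2K$, so that $G(1,1)>0$.

For $1\le k\le6$, a change of $g_j$ adds any multiple of $X_j^k$ to $T_\pi$. For $2\le k\le6$ we can add $X_1^{k-1}$ to $\eta_1$ and subtract from $g_1$ the Taylor polynomial of degree $6$ of $\lambda X_1^{k-1}\partial_1K(1+X_1,1)$. This changes $T_\pi$ by $\lambda G(1,1)X_1^{k-1}X_2$ plus terms of degree greater than $k$. The monomial $X_1X_2^{k-1}$ is obtained in the same way.

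These monomials span the forms of degree $k$ that are annihilated by $\partial_1^2\partial_2^2=(\partial_U^2-\partial_V^2)^2$. In such a form the coefficients of $U^iV^{k-i}$ with $i\le3$ are arbitrary, because the differential equation just determines the other coefficients recursively. By induction on $k$ we can prescribe all coefficients of $U^iV^j$ in $T_\pi$ with $i\le3$ and $1\le i+j\le6$.

Thus $\jet T_\pi$ is a surjective affine function of the remaining parameters, and $J_0$ is a submersion at all the parameters considered. We choose $\pi^*$ with $\jet T_{\pi^*}=\jet V^6$. Then $T\coloneqq T_{\pi^*}$ has the stated form with some real $\kappa$.

2.\ It remains to determine the sign of $\kappa$. Differentiating \eqref{T} gives
\begin{equation}\label{mixed}
\frac{\partial_1\partial_2T}{\lambda G}=1+\eta_1'-\eta_2'+\eta_1\,\partial_1\log G-\eta_2\,\partial_2\log G .
\end{equation}
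The Taylor polynomial of degree $4$ of $T$ is $\mathrm{const}+\kappa(X_1+X_2)^4$. Evaluating \eqref{mixed} at the origin therefore yields $\eta_1'(0)-\eta_2'(0)=-1$. Applying $\partial_1\partial_2$ to \eqref{mixed} and evaluating at the origin, we obtain
\[
\frac{24\,\kappa}{\lambda\,G(1,1)}=\big(\eta_1'(0)-\eta_2'(0)\big)\,\partial_1\partial_2\log G(1,1)=-\partial_1\partial_2\log G(1,1).
\]
Now $G=\sum_{\ell=1}^{m-1}w_\ell\,\ell(m-\ell)\,x_1^{\ell-1}x_2^{m-\ell-1}$. Regard $\ell$ as a random variable with probabilities proportional to these positive coefficients. Then $\partial_1\partial_2\log G(1,1)$ is the covariance of $\ell-1$ and $m-\ell-1$, which is $-\operatorname{Var}(\ell)<0$. Hence $\kappa>0$.
\end{proof}

\begin{remark}
Up to a factor, $\partial_1\partial_2\log(\partial_1\partial_2K)$ is the cross-curvature of $K$ known from optimal transport, see \cite{KM}.
\end{remark}

\subsection{Construction of the Input}

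\begin{theorem}\label{thm:deg}
There are $\alpha^*$ near $\alpha^0$ and an affine change of coordinates from $(x_1,x_2)$ to $(u,v)$ with the following properties.

(1) The function $E_{\alpha^*}$ has a unique minimizer on $\cH_{2,m}$. It lies in the restricted chart \eqref{chart} and has the coordinates $u=v=0$, $\tau=\tau_{\alpha^*}(0,0)$.

(2) We have $\Psi_{\alpha^*}(u,v)=\mathrm{const}+u^4+v^6+\mathrm{h.o.t.}$

(3) The following map is a submersion at $(\alpha^*,0,0)$:
\[
\Phi(\alpha,u_0,v_0)\coloneqq\big(u_0,\ v_0,\ \tau_\alpha(u_0,v_0),\ \jet\Psi_\alpha(u_0+\cdot\,,v_0+\cdot\,)\big).
\]
\end{theorem}

\begin{proof}
1.\ We define $\alpha$ as a function of a small real number $\delta$ and of $\pi$ near $\pi^*$. Let $B_j(X)\coloneqq\int_0^X\eta_j$. For real polynomials $P_j$ of degree at most $7$ close to $P_j^0$ put
\[
\hat f_j(z)\coloneqq\mu_j\,\mathrm e^{-\ii\delta^5\theta_j}\Big(P_j(z)-4\ii\,d_{j,1}\,\delta^7B_j(z/\delta-\beta_j)\Big).
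\]
As $\deg B_j\le6$, the coefficients of $\delta^7B_j(z/\delta-\beta_j)$ are polynomials in $\delta$ that vanish at $\delta=0$. For $0\le\ell\le7$ let $\alpha_\ell$ and $\ii\alpha_{m-\ell}$ be the coefficients of $z^\ell$ in $\hat f_1$ and $\hat f_2$, respectively. All other entries of $\alpha$ are zero. Then $f_j=\hat f_j+O(z^{m-7})$.

We choose $P_1,P_2$ such that
\begin{equation}\label{normal}
\psi_j(x)=-\mu_j^2+\delta^{m+5}g_j(x/\delta-\beta_j)+(x-\delta\beta_j)^8R_j(x),\qquad j=1,2,
\end{equation}
with analytic functions $R_j$. This prescribes eight Taylor coefficients of each $\psi_j$ at $\delta\beta_j$. We thus have $16$ equations for the $16$ coefficients of $P_1,P_2$, and they are analytic in $(\delta,\pi)$, also at $\delta=0$.

For $\delta=0$ the polynomial $\hat f_j=\mu_jP_j$ is real. If $f_j$ were equal to $\hat f_j$, the minimizer of $F_j$ would have $\xi_j=0$ by symmetry. Hence $\psi_j(x)=-\mu_j^2P_j(x)^2/\Pi_j(x^2)+O(x^{m-7})$, and the equations become $P_j(x)^2\equiv\Pi_j(x^2)\bmod x^8$. They are solved by $P_j^0$. Their linearization is multiplication by $2P_j^0$ modulo $x^8$, which is invertible. The implicit function theorem gives solutions $P_j=P_j^0+O(\delta)$ and thus an analytic map $\alpha(\delta,\pi)$ with $\alpha(0,\pi^*)=\alpha^0$.

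By \eqref{flat} and Taylor's formula we can decrease $\rho$ so that $R_j(x)\ge R_0>0$ for $|x|<\rho$ and all $(\delta,\pi)$ near $(0,\pi^*)$.

2.\ Let $x_j=\delta(\beta_j+X_j)$ with $X_j$ in a fixed neighbourhood of $0$. We expand the minimizer of $F_j$. Its coordinate $\xi_j$ solves
\[
\im\frac{f_j'(z_j)}{f_j(z_j)}+\xi_j\,\frac{\Pi_j'(|z_j|^2)}{\Pi_j(|z_j|^2)}=0 .
\]
At $\xi_j=0$ the left-hand side equals $-4(d_{j,1}/d_{j,0})\,\delta^6\eta_j(X_j)+O(\delta^7)$, and its derivative in $\xi_j$ equals $4d_{j,1}/d_{j,0}+O(\delta)$. Together with $c_j=\overline{f_j(z_j)}/\Pi_j(|z_j|^2)$ this gives
\begin{equation}\label{ridge}
\xi_j=\delta^6\eta_j(X_j)+O(\delta^7),\qquad\arg c_j=\delta^5\theta_j+O(\delta^6),\qquad|c_j|=\frac{\mu_j}{d_{j,0}}+O(\delta).
\end{equation}
The polynomial $K$ is real and homogeneous of degree $m$. At the point \eqref{ridge}, the coupling therefore equals
\[
\delta^{m+5}\lambda\big[(\theta_1-\theta_2)K+\eta_1\,\partial_1K-\eta_2\,\partial_2K\big]+O(\delta^{m+6}),
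\]
with the arguments as in \eqref{T}. Its gradient in $\tau$ is $O(\delta^{m-1})$. By strong convexity, passing from this point to the minimizer $\tau_\alpha$ of $E_\alpha$ changes $\tau$ by $O(\delta^{m-1})$ and the value of $E_\alpha$ by $O(\delta^{2m-2})$. Thus \eqref{ridge} also holds for $\tau_\alpha$, and \eqref{split} and \eqref{normal} give
\begin{equation}\label{Psi}
\Psi_\alpha=-\mu_1^2-\mu_2^2+\delta^{m+5}\,T_{\delta,\pi}(X_1,X_2)+\sum_{j=1}^2(x_j-\delta\beta_j)^8R_j(x_j),\qquad T_{0,\pi}=T_\pi .
\end{equation}
All quantities in this step are analytic in $(\delta,\pi,X_1,X_2)$, so an estimate $O(\delta^k)$ means divisibility by $\delta^k$. In particular, $T_{\delta,\pi}$ is analytic in all variables, also at $\delta=0$.

3.\ Let $c_j,\xi_j$ now be the components of $\tau_\alpha(\delta\beta_1,\delta\beta_2)$, and put
\[
J_\delta(\pi)\coloneqq\Big(\big(\beta_j,\ |c_j|,\ \delta^{-5}\arg c_j,\ \delta^{-6}\xi_j\big)_{j=1,2},\ \jet T_{\delta,\pi}\Big).
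\]
By step 2 this map extends analytically to $\delta=0$, where it is the map $J_0$ of Lemma~\ref{lem:model}. Hence there is an analytic curve $\pi(\delta)$ with $\pi(0)=\pi^*$ such that, for small $\delta$, we have $J_\delta(\pi(\delta))=J_0(\pi^*)$ and $J_\delta$ is a submersion at $\pi(\delta)$. Along this curve $\beta_j=1$ and
\begin{equation}\label{Tdelta}
T_{\delta,\pi(\delta)}=\mathrm{const}+\kappa(\delta)U^4+V^6+\mathrm{h.o.t.},\qquad\kappa(0)=\kappa>0 .
\end{equation}
We take $\alpha^*\coloneqq\alpha(\delta,\pi(\delta))$ for a small $\delta>0$. For $u$ and $v$ we take suitable positive multiples of $x_1+x_2-2\delta$ and $x_1-x_2$.

The last sum in \eqref{Psi} does not affect Taylor coefficients of degree at most $7$ at $(\delta\beta_1,\delta\beta_2)$. So (2) follows from \eqref{Tdelta}. For the same reason, evaluating $\Phi$ at $\alpha(\delta,\pi)$ and at the point $x_j=\delta\beta_j$ gives $J_\delta(\pi)$, up to a local diffeomorphism of the target. Since this composition is a submersion, so is $\Phi$. This proves (3).

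4.\ We show that (1) holds if first $\rho$ and then $\delta$ are chosen small enough. Let $\Delta\coloneqq\max_j|x_j-\delta|$. By \eqref{Tdelta} there is $\rho_0>0$, independent of $\delta$, such that $T_{\delta,\pi(\delta)}$ attains its minimum on the square $|X_j|\le\rho_0$ at the origin. Hence \eqref{Psi} gives
\[
\Psi_{\alpha^*}(x_1,x_2)-\Psi_{\alpha^*}(\delta,\delta)\ge R_0\Delta^8\qquad\text{for }\Delta\le\rho_0\delta .
\]
Now let $\Delta>\rho_0\delta$ and $|x_j|<\rho$. Then $\delta$, $x_j$ and $\alpha^*-\alpha^0$ are $O(\Delta)$. So are the components $\xi_j$ of $\tau_{\alpha^*}(x_1,x_2)$, because they are analytic and vanish for $(\alpha,x_1,x_2)=(\alpha^0,0,0)$. Thus the coupling at $\tau_{\alpha^*}(x_1,x_2)$ is $O(\Delta^m)$. The terms with $g_j$ in \eqref{normal} and the number $\Psi_{\alpha^*}(\delta,\delta)+\mu_1^2+\mu_2^2$ are $O(\Delta^{m+5})$. Using $F_j\ge\psi_j$ in \eqref{split} we obtain
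\[
\Psi_{\alpha^*}(x_1,x_2)-\Psi_{\alpha^*}(\delta,\delta)\ge R_0\Delta^8-C\Delta^m
\]
with $C$ independent of $\delta$. We decrease $\rho$ so that the right-hand side is positive for $0<\Delta<2\rho$. Then, for all small $\delta$, the point in (1) is the only minimizer of $E_{\alpha^*}$ in the restricted chart.

Global minimizers of $E_\alpha$ on $\cH_{2,m}$ satisfy $E_\alpha\le0$ and hence stay bounded as $\alpha\to\alpha^0$. By Lemma~\ref{lem:base} they converge to $\bh^0$. For small $\delta$, all global minimizers of $E_{\alpha^*}$ therefore lie in the restricted chart, and (1) follows.
\end{proof}

\section{Nonexistence of Exact Semidefinite Formulations}\label{sec:main}

Property (3) in Theorem~\ref{thm:deg} allows us to move the degenerate point into general position and, at the same time, to insert a small copy of the polynomial $q$.

\begin{theorem}\label{main}
Let $r\ge2$, $n\ge2r+48$ and $L\ge1$. Then the epigraph of $\gamma_r$ on $\CC^{n+1}$ is not a spectrahedral shadow.

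In particular, for $2\le r<\min\{M,N\}$ and $M+N\ge2r+50$, the approximation of complex $M\times N$ matrices by Hankel matrices of rank at most $r$ in the Frobenius norm has no exact semidefinite formulation.
\end{theorem}

\begin{proof}
Assume the contrary, and let $\mathcal V$ be the space from Lemma~\ref{lem:sos}.

1.\ For $\alpha,\by\in\CC^{n+1}$ we now write $E_\alpha(\by)\coloneqq\|\by\|^2-2\re\sum_{\ell}\alpha_\ell y_\ell$. This is the function \eqref{E} of the middle parts, plus the sum of $\omega_\ell|y_\ell|^2-2\re(\alpha_\ell y_\ell)$ over the outer entries. On $\cY_0$ the outer entries are unconstrained, and their optimal values are $\overline{\alpha_\ell}/\omega_\ell$. We append them to $\tau$ and extend $\alpha^*$ by zeros. Then all three statements of Theorem~\ref{thm:deg} hold on $\cY_0$, in a polynomial chart $\chi_0(u,v,\tau)$. Let $\bp^*$ be the coordinate vector of the unique minimizer.

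By Lemma~\ref{lem:deform}(2), for small $|t|$ we obtain a chart $\chi_t$ of $\cY_t$ near $\bp^*$ by taking the point of $\cY_t$ that has the same free entries as $\chi_0$. It is semialgebraic for fixed $t$ and jointly analytic in $t$ and the coordinates. We define $\tau_{t,\alpha}$, $\Psi_{t,\alpha}$ and $\Phi_t$ as before, with $E_\alpha\circ\chi_t$ in place of $E_\alpha\circ\chi_0$. They depend analytically on $t$.

2.\ Let $q$ and $c_0$ be as in Lemma~\ref{lem:q}, and put $q_\eps(u,v)\coloneqq\eps^{12}q(u/\eps^3,v/\eps^2)$. This is a polynomial in $(\eps,u,v)$ with $q_0=u^4+v^6$ and $q_\eps\ge c_0(u^4+v^6)$. Write $\bp=(u_0,v_0,\tau_0)$. Since $\Phi_0$ is a submersion, there is an analytic map $\alpha=\alpha(t,\bp,\eps)$ near $(0,\bp^*,0)$ with $\alpha(0,\bp^*,0)=\alpha^*$ and
\[
\Phi_t(\alpha,u_0,v_0)=(\bp,\ \jet q_\eps).
\]
This means that $\tau_{t,\alpha}(u_0,v_0)=\tau_0$ and
\begin{equation}\label{expansion}
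\Psi_{t,\alpha}(u_0+u,v_0+v)=e+q_\eps(u,v)+\vartheta u^4+O\big((u^4+v^6)^{13/12}\big).
\end{equation}
Here $e$ and $\vartheta$ are analytic functions of $(t,\bp,\eps)$ with $\vartheta(0,\bp^*,0)=0$, and the remainder estimate is uniform. We restrict the parameters so that $|\vartheta|\le c_0/2$. Then the right-hand side of \eqref{expansion} is at least $e$ on a neighbourhood of $u=v=0$ that does not depend on the parameters. Hence $E_\alpha\circ\chi_t\ge e$ on a fixed neighbourhood of $\bp^*$, for all $(t,\bp,\eps)$ close to $(0,\bp^*,0)$.

3.\ Let $(t,\alpha)\to(0,\alpha^*)$. Global minimizers of $E_\alpha$ on $\cY_t$ stay bounded, since $\mathbf 0\in\cY_t$. By Lemma~\ref{lem:deform}(1) their accumulation points lie in $\cY_0$. Comparison with $\chi_t(\bp^*)$ shows that these accumulation points minimize $E_{\alpha^*}$, so they equal $\chi_0(\bp^*)$. By Lemma~\ref{lem:deform}(2), the global minimizers therefore eventually lie in the neighbourhood of step 2. We conclude that
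\begin{equation}\label{global}
E_\alpha-e\ge0\quad\text{on all of }\cY_t
\end{equation}
for all $(t,\bp,\eps)$ in a neighbourhood of $(0,\bp^*,0)$.

4.\ We fix a small $t\ne0$. As a function of $\bh=\by+\bb/t\in\cH_{r,n}$, the left-hand side of \eqref{global} has the form considered in Lemma~\ref{lem:sos}. It is therefore a sum of squares from $\mathcal V$.

A semialgebraic function on an open set is analytic on a dense open subset, see \cite{BCR}. We can thus fix $\bp$ close to $\bp^*$ such that $f(\chi_t+\bb/t)$ is analytic at $\bp$ for all $f$ in a basis of $\mathcal V$. The map
\[
\Gamma(\eps,u,v)\coloneqq\big(u_0+u,\ v_0+v,\ \tau_{t,\alpha(t,\bp,\eps)}(u_0+u,v_0+v)\big)
\]
is analytic with $\Gamma(0)=\bp$. Hence the functions $f(\chi_t\circ\Gamma+\bb/t)$ are analytic near $0\in\RR^3$. For each small $\eps>0$,
\[
S_\eps(u,v)\coloneqq\Psi_{t,\alpha(t,\bp,\eps)}(u_0+u,v_0+v)-e(t,\bp,\eps)
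\]
is a sum of squares of linear combinations of these functions. By \eqref{expansion},
\[
\eps^{-12}S_\eps(\eps^3u,\eps^2v)\longrightarrow q(u,v)+\vartheta(t,\bp,0)\,u^4\qquad(\eps\to0)
\]
for all $(u,v)\in\RR^2$. By Lemma~\ref{lem:limit} the limit is a sum of squares of polynomials. This contradicts Lemma~\ref{lem:q}.

The statement on matrices is the case $n=M+N-2$, $L=\min\{M,N\}$, since a formulation for all matrices restricts to one for Hankel matrices.
\end{proof}

\begin{corollary}\label{cor}
Let $r\ge2$, $n\ge2r+48$ and $L\ge1$.

(1) Let $\mathcal K\subset\CC^{n+1}\times\RR$ be a spectrahedral shadow that contains $(\bh,\|\bh\|^2)$ for all $\bh\in\cH_{r,n}$. Then, for all $\ba$ in a nonempty open set,
\[
\inf_{(\bh,\sigma)\in\mathcal K}\big(\sigma-2\re\langle\bh,\ba\rangle+\|\ba\|^2\big)<\min_{\bh\in\cH_{r,n}}\|\ba-\bh\|^2 .
\]

(2) Let $\varphi:\CC^{n+1}\to\RR\cup\{\infty\}$ be a function whose epigraph is a nonempty spectrahedral shadow. Then there is an input $\ba$ for which no minimizer of $\varphi(\bh)-2\re\langle\bh,\ba\rangle$ solves \eqref{problem}.

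(3) The convex hull of $\{\bh\in\cH_{r,n}:\|\bh\|=1\}$ is not a spectrahedral shadow.
\end{corollary}

\begin{proof}
For a nonempty spectrahedral shadow $\mathcal K\subset\CC^{n+1}\times\RR$ let
\[
g(\ba)\coloneqq\sup_{(\bh,\sigma)\in\mathcal K}\big(2\re\langle\bh,\ba\rangle-\sigma\big).
\]
By \eqref{duality} the epigraph of $g$ is a spectrahedral shadow. By Theorem~\ref{main}, $g-\gamma_r$ is therefore not a finite constant.

In (1) we have $g\ge\gamma_r$, so the set where $g>\gamma_r$ is nonempty. It is open because $g$ is lower semicontinuous and $\gamma_r$ is continuous.

In (2) let $\mathcal K$ be the epigraph of $\varphi$, and assume that for every $\ba$ some minimizer $\bh_\ba$ solves \eqref{problem}. Then $g$ is finite, and $2\bh_\ba$ is a subgradient of both $g$ and $\gamma_r$ at $\ba$. The locally Lipschitz function $g-\gamma_r$ then has gradient zero almost everywhere and is constant, a contradiction.

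In (3), the function $\gamma_r$ is the square of the nonnegative support function of the given convex hull, since $\cH_{r,n}$ is a complex cone. If this hull were a spectrahedral shadow, then by \eqref{duality} the epigraph of its support function would be one, and hence also the epigraph of $\gamma_r$.
\end{proof}

\begin{remark}
1.\ Corollary~\ref{cor}(1) applies to every fixed level of the moment hierarchy \cite{Las} for \eqref{problem}, whichever polynomial equations are used to describe $\cH_{r,n}$. Reversing the order of the columns transfers all results to complex Toeplitz matrices.

2.\ The construction needs two nodes. For $r=1$ one maximizes a function $|f(z)|^2/\sum_\ell\omega_\ell|z|^{2\ell}$ with a polynomial $f$, see \cite[Theorem~3.1]{KPP}. Its logarithm has a strictly negative Laplacian wherever $f\ne0$. An optimum of type $u^4+v^6$ is therefore impossible.

3.\ Theorem~\ref{main} concerns exact formulations that depend affinely on the data. It does not exclude SDPs that are accurate up to a given tolerance or are chosen after inspecting the input, and it is not a bound on running time.
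\end{remark}

\section*{Conclusion and Outlook}

For complex data, $r\ge2$ and at least $2r+49$ samples, no semidefinite program of any size describes optimal rank-$r$ Hankel approximation exactly in the norms \eqref{weights}. The obstruction comes from the interaction of one decaying and one growing exponential, and it persists when further terms of large amplitude are added. An extension of the rank-1 results of \cite{KPP} to these ranks must therefore take another form.

We have not optimized the additive constant in the size condition. Our construction uses complex nodes and the relative phase $\ii$ of the two exponentials, so it does not cover approximation by real Hankel matrices. For real square matrices an exact formulation exists in rank one, and it would be interesting to know for which ranks this remains true.

\end{document}
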